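# Bayes-Optimal Demixing of Extensive-Rank Matrices and Tensors up to the Dimension Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separation of several extensive-rank matrices from linear mixtures, when each matrix is structured in a different arrangement of the same entries. The main example is a sum of tensors that have low rank in different balanced flattenings. Although these arrangements are deterministic, we prove that an orthogonal approximate message passing (OAMP) algorithm obeys an exact state evolution. For rotationally invariant components, OAMP attains the Bayes risk for all spectra, powers, mixing matrices, and positive noise levels, and we determine the limiting mutual information. Stable recovery is possible exactly when the dimensions of every subset of components sum to at most the rank of the corresponding columns of the mixing matrix. For a single mixture, this is the count of degrees of freedom, and it is reached in polynomial time. We also consider Gaussian-product components under symmetric i.i.d. noise and prove that no polynomial estimator of fixed degree improves on OAMP. For robust principal component analysis (PCA), the critical power ratio of He et al. is therefore a barrier for all such estimators.

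## I. Introduction

Demixing is the task of separating structured signals from their superposition. Robust PCA separates a low-rank matrix from a sparse one [2]. Latent tensor decomposition separates terms that have low rank in different flattenings [3], [4], which is the structure measured by partition rank [5]. The natural limit for these problems is reached when the degrees of freedom of the components add up to the number of observations. Existing guarantees stop short of this limit. Those for deterministic rearrangements require incoherence conditions [4], and those for random measurement operators lose at least a constant factor [7]. Under independent Haar rotations the threshold of convex demixing is known [6], but a square matrix of small rank fraction then costs three times its degrees of freedom.

For one rotationally invariant matrix of extensive rank, the Bayes risk is known under Gaussian noise [8], [9] and under Gaussian-like sensing, where message passing has been observed to attain it [10], [11]. State evolution (SE) for OAMP [12] with nonseparable denoisers is available when the mixing involves a Haar matrix [13]. A tensor flattening provides no such randomness.

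The closest work is that of He et al. [1], who alternate a spectral and an entrywise denoiser to separate one matrix from i.i.d. noise. They conjecture an SE for this iteration and ask when it is optimal. Yun and Dudeja [14] have since analyzed three denoising steps for symmetric matrices and general channels. The SE of [1] can stall even when the two components have total dimension below one. However, [1] also proves that the spectral MMSE divided by the noise variance is decreasing, a property that sparse priors lack. This suggests that mixtures of spectral components should never stall.

*Contributions.* We establish SE for any number of components and iterations under a condition, called free position, that balanced flattenings satisfy (Theorem 1). Our main result is that spectral demixing has no statistical–computational gap: OAMP is Bayes-optimal at every positive noise level (Theorem 2) and attains the entire dimension-counting region (Theorem 3). We then show that the stalling found in [1] affects every polynomial estimator of fixed degree (Theorem 4).

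Several ideas in the proofs have precedents. Auxiliary fields and loop counting were used for quartic tensor models in [15], freeness of flattenings was studied in [16], and tree expansions of iterative algorithms appear in [17]. The comparison of an algorithm's risk with the mutual information follows [18]. Theorem 4 follows the program of [19], [21] and uses a conditioning step from [20].

All proofs are given in the appendices.

## II. Model and Assumptions

We observe
$$
Y_j=\sum_{k=1}^K H_{jk}X_k+\sigma Z_j\in\mathbb R^N,\qquad j\in[J]. \tag{1}
$$
The components $X_k$ and the standard Gaussian vectors $Z_j$ are independent. The noise level $\sigma\ge0$ and the matrix $H\in\mathbb R^{J\times K}$, with nonzero columns $h_k$, are fixed as $N\to\infty$. If $\sigma=0$, we assume that each column lies in the span of the others, since a component violating this can be read off linearly.

Component $k$ has a known deterministic *view* $\Pi_k$, which is a linear isometry, and is of one of two kinds.

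- *Spectral.* Here $\Pi_k:\mathbb R^N\to\mathbb R^{m_k\times n_k}$, with $m_kn_k=N$, $m_k\le n_k$, and $m_k/n_k\to\beta_k\in(0,1]$. The matrix $L=\Pi_kX_k$ is bi-rotationally invariant. Almost surely, $\|L\|_{\rm op}/\sqrt{n_k}$ stays bounded and the spectral law of $LL^\top/n_k$ converges to a deterministic law $\nu_k$. Also, $N^{-1}\mathbb E\|X_k\|^2\to p_k:=\int x\,\nu_k(dx)>0$.
- *Entrywise.* Here $\Pi_k:\mathbb R^N\to\mathbb R^N$, and $\Pi_kX_k$ has i.i.d. entries from a fixed symmetric law of variance $p_k\in(0,\infty)$.

The priors are known. A *Gaussian-product* component is the spectral component $L=\sqrt{p_k/r}\,AB$, where $A\in\mathbb R^{m_k\times r}$ and $B\in\mathbb R^{r\times n_k}$ are standard Gaussian and $r/m_k\to\gamma_k\in(0,1)$.

Separation requires the views to differ. A *probe of type $k$* is a random operator on $\mathbb R^N$ that acts in view $k$. In a spectral view, it multiplies on the left, or on the right, by a square matrix with i.i.d. $\mathcal N(0,1/n_k)$ entries. In an entrywise view, it multiplies the entries by independent uniform signs. A *paired word* is a product of independent probes in which each occurs exactly twice, possibly transposed. Two probes *cross* if their occurrences alternate.

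**Definition 1 (Free position).** The views are in free position if $\mathbb E\operatorname{Tr}w=o(N)$ for every fixed paired word $w$ in which two probes of different types cross.

We assume free position throughout. It is a form of asymptotic freeness that involves neither the signals nor the algorithm.

**Lemma 1 (Balanced flattenings).** *Let $\mathbb R^N$ be the space of tensors of order $2h$ whose mode sizes are all of order $n$. The flattenings given by distinct splits of the modes into two groups of $h$, together with one entrywise view in the standard coordinates, are in free position.*

The case $h=1$ is the model of [1] with symmetric noise.

## III. OAMP Algorithm and State Evolution

### A. Denoisers

An odd function $\phi$ acts on entries in an entrywise view. In a spectral view, it replaces each singular value $s$ by $\sqrt{n_k}\,\phi(s/\sqrt{n_k})$. We use the following known facts about the channel $X_k+\sqrt\tau Z$.

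**Lemma 2 (One component; [8], [9], [1, Lemmas 1–2, Theorem 2, Appendix A]).** *For $\tau>0$, the Bayes risk per entry converges to a continuous function $\mathrm{mmse}_k(\tau)\in(0,\tau)$. It is attained asymptotically by an odd continuous function $\eta_{k,\tau}$ of at most linear growth, namely the optimal singular-value shrinker or the scalar posterior mean. Put*
$$
a_k(\tau)=\frac{\mathrm{mmse}_k(\tau)}{\tau},\qquad \Phi_k(\tau)=\frac{\tau a_k(\tau)}{1-a_k(\tau)}.
$$
*Then $\Phi_k$ is nondecreasing and at most $p_k$. For a spectral component, $a_k$ is strictly decreasing. If $\nu_k$ has mass $1-\gamma_k$ at zero, positive atoms of masses $w_\xi$, and no singular continuous part, the spectral MMSE dimension $d_k:=a_k(0+)$ equals*
$$
d_k=\gamma_k(1+\beta_k-\beta_k\gamma_k)-\frac{\beta_k}2\sum_\xi w_\xi^2 .
$$

Without positive atoms, $d_k$ is the limit of $r(m_k+n_k-r)/N$, the normalized dimension of the rank-$r$ matrices.

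### B. Iteration

For $v\in(0,\infty)^K$, define
$$
\tau_k(v)=\min_{w\in\mathbb R^J:\ w^\top h_k=1}\Big\{\sigma^2\|w\|^2+\sum_{l\ne k}(w^\top h_l)^2v_l\Big\}>0. \tag{2}
$$
The SE recursion is
$$
v_k^0=p_k,\qquad \tau_k^t=\tau_k(v^t),\qquad v_k^{t+1}=\Phi_k(\tau_k^t). \tag{3}
$$
Let $w_k^t$ be a minimizer in (2) at $v^t$. From $X_k^0=0$, OAMP computes
$$
\begin{aligned}
R_k^t&=\sum_j w_{kj}^t\Big(Y_j-\sum_{l\ne k}H_{jl}X_l^t\Big),\\
\hat X_k^t&=\eta_{k,\tau_k^t}(R_k^t),\qquad
X_k^{t+1}=\frac{\hat X_k^t-a_k(\tau_k^t)R_k^t}{1-a_k(\tau_k^t)} .
\end{aligned} \tag{4}
$$
An iteration needs one SVD per spectral component, hence $O(N^{3/2})$ operations. For $Y=\sum_kX_k+\sigma Z$, we simply have $R_k^t=Y-\sum_{l\ne k}X_l^t$.

### C. State Evolution

**Theorem 1 (State evolution).** *For every fixed $t$ and $k$,*
$$
N^{-1}\mathbb E\|X_k-\hat X_k^t\|^2\to\mathrm{mmse}_k(\tau_k^t).
$$
*Moreover, in the inner product $N^{-1}\mathbb E[U^\top U']$, the Gram matrix of $X_1-X_1^t,\dots,X_K-X_K^t,Z_1,\dots,Z_J$ converges to $\operatorname{diag}(v^t,I_J)$.*

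For one spectral and one entrywise component, (4) interleaves two runs of the algorithm of [1]. Theorem 1 thus confirms its predicted risks at every iteration when the noise is symmetric.

The recursion (3) is monotone and $v^1\le v^0$. Hence $(v^t,\tau^t)$ decreases to a limit $(v^\star,\tau^\star)$. We set $\mathrm{mmse}_k(0)=0$.

## IV. Bayes Optimality and Recovery Condition

For $\sigma>0$, let $\Lambda=H^\top H/\sigma^2$ and define
$$
\mathcal I(\lambda,v,\Lambda)=\frac12\sum_k\Big[\int_0^{\lambda_k}\mathrm{mmse}_k(1/s)\,ds-\log(1+\lambda_kv_k)\Big]+\frac12\log\det\big(I+\Lambda\operatorname{diag}(v)\big).
$$

**Theorem 2 (Bayes optimality).** *Suppose that all components are spectral and $\sigma>0$. Then $v^\star$ is the only fixed point of (3). With $\lambda_k^\star=1/\tau_k^\star$,*
$$
\frac1N I(X;Y)\to\mathcal I(\lambda^\star,v^\star,\Lambda),\qquad
\frac1N\mathbb E\big\|X_k-\mathbb E[X_k\mid Y]\big\|^2\to\mathrm{mmse}_k(\tau_k^\star).
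$$
*Thus OAMP comes within any $\varepsilon>0$ of the Bayes risk in a number of iterations independent of $N$.*

Write $H_A$ for the columns of $H$ indexed by $A$.

**Theorem 3 (Recovery region).** *Suppose that all components are spectral, with $d_k<1$. Consider the condition*
$$
\sum_{k\in A}d_k\le\operatorname{rank}H_A\qquad\text{for every }A\subseteq[K]. \tag{5}
$$

1. *Recovery. If (5) holds, then $\tau^\star=0$ at $\sigma=0$, and $\tau^\star\to0$ as $\sigma\downarrow0$. OAMP therefore recovers every component with vanishing normalized error, whatever the powers.*
2. *No recovery. If (5) fails, there is $c>0$ such that, for every $\sigma>0$, every estimator satisfies $\liminf_N N^{-1}\sum_k\mathbb E\|X_k-\hat X_k\|^2\ge c$.*

For a single mixture, (5) reads $\sum_kd_k\le1$. As an example, consider
$$
Y_{abcd}=\frac1n\Big(\sum_{i\le r_1}A^i_{ab}B^i_{cd}+\sum_{i\le r_2}C^i_{ac}D^i_{bd}+\sum_{i\le r_3}E^i_{ad}F^i_{bc}\Big),
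$$
with standard Gaussian $n\times n$ factors and $r_k/n^2\to\gamma_k\in(0,1)$. OAMP separates the three sums whenever $\sum_k\gamma_k(2-\gamma_k)\le1$. Otherwise, no estimator separates them stably. For equal ranks, the threshold is $\gamma=1-\sqrt{2/3}\approx0.1835$.

## V. Polynomial Estimators Under i.i.d. Noise

For an entrywise prior, $a_k$ need not decrease and (3) may have several fixed points. The fixed point reached by OAMP still limits a broad class of estimators.

**Theorem 4 (Polynomial lower bound).** *Let $Y=\sum_{k=1}^KX_k$ with $K\ge2$. Suppose that one component is entrywise, with infinite support and finite moments of all orders, and that the others are Gaussian products. For every fixed $D$, every $k$, and every sequence of polynomial maps $f_N:\mathbb R^N\to\mathbb R^N$ of degree at most $D$,*
$$
\liminf_{N\to\infty}N^{-1}\mathbb E\|X_k-f_N(Y)\|^2\ge\mathrm{mmse}_k(\tau_k^\star).
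$$

The coefficients of $f_N$ are unrestricted. Additive Gaussian noise can be absorbed into the entrywise component.

Theorem 4 covers the robust PCA model of [1], in which $L$ is a Gaussian product and $S$ is Bernoulli–Gaussian. Let $\zeta=p_S/p_L$, and let $\zeta_{\sf c}$ be the critical ratio of [1, Theorem 1]. Under the hypotheses of that theorem, $\tau^\star=0$ if and only if $\zeta>\zeta_{\sf c}$. Theorems 1 and 4 then give the following.

**Corollary 1 (Robust PCA).** *If $\zeta>\zeta_{\sf c}$, OAMP recovers $L$ and $S$ with vanishing normalized error. If $\zeta\le\zeta_{\sf c}$, the limiting error of every fixed-degree polynomial estimator is at least a positive constant that does not depend on the degree.*

**Remark.** The barrier can be purely computational. Take a symmetric prior on the integers with infinite support and all moments. For $\gamma$ close to one, [1, Theorem 1] gives $\zeta_{\sf c}>0$, so polynomials fail at small $\zeta$. Yet $Y$ determines $L$ almost surely. Indeed, for each of the countably many integer matrices $\Delta\ne0$, some $(r+1)$-minor of $L+\Delta$ is a nonzero polynomial in the Gaussian factors.

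## VI. Conclusion

Extensive-rank components in free position can be separated efficiently, at the Bayes risk and up to the dimension limit. With sparse noise, the threshold of OAMP also binds all polynomial estimators of fixed degree. Recovery here means that the normalized error vanishes as $N\to\infty$ and then $t\to\infty$. Zero-error recovery at finite $N$ is not addressed, and neither is the extension of Theorem 4 to polynomially growing degrees, which is known for rank-one models [22].

## Appendix A. Diagrams in Free Position

### A. Proof of Lemma 1

Consider a paired word with $V$ Gaussian probes, of which $V_c$ act on mode $c$. Then $\sum_cV_c=hV$. Expand the trace in coordinates and draw one circle carrying the word for each mode.

Averaging a Gaussian probe gives a factor $O(n^{-h})$. On each circle where the probe acts, it also cuts the circle at its two occurrences and reconnects the four ends in pairs. The index is constant along each resulting loop. Averaging a sign probe forces the indices at its two occurrences to agree. If $F_c$ free indices remain in mode $c$, then
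$$
|\mathbb E\operatorname{Tr}w|=O\big(n^{\sum_cF_c-hV}\big).
$$
A reconnection adds at most one loop, so $F_c\le V_c+1$. Since $N\asymp n^{2h}$, it suffices to find one strict inequality.

Suppose that two Gaussian probes of different types cross. They act on a common mode $c$, because two disjoint sets of $h$ modes define the same split. Perform these two reconnections first. If the first splits the circle, the second joins the two loops again. Hence $F_c\le V_c$.

Suppose instead that a sign probe crosses a Gaussian probe acting on $c$, and perform that reconnection first. If every reconnection adds a loop, the two occurrences of the sign probe end on different loops, and its constraint removes a free index. Again $F_c\le V_c$. ∎

### B. Closed and Two-Legged Diagrams

Define the triple product $[a,b,c]_k$ in view $k$ as $ab^\top c/n_k$ in the spectral case and as the entrywise product otherwise. Put $Q_k(a,b,c,d)=d^\top[a,b,c]_k$. This form is invariant under the permutations $(ac)(bd)$ and $(ad)(bc)$, so any argument can serve as the output.

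A *diagram* is a fixed finite multigraph whose vertices each have a type and four ordered half-edges. Unpaired half-edges are *legs*. We identify a diagram with the tensor obtained by placing $Q_k$ at each vertex of type $k$ and contracting along the edges. A single edge without vertices represents the identity. A *tree* is a connected diagram without cycles.

Every diagram has an even number of legs, so a closed diagram has no bridge. The *double* of $\Gamma$ is obtained by gluing it to a copy along all legs, and equals $\|\Gamma\|_F^2$. A tensor is *negligible* if its Frobenius norm is $o(\sqrt N)$.

**Lemma 3 (Euler circuits).** *Let $\Gamma$ be a connected diagram.*

(a) *If $\Gamma$ is closed, then $\Gamma=O(N)$. Moreover, either $\Gamma=o(N)$ or the following holds. Every edge $e$ joining vertices $x,y$ of different types lies in a two-edge cut $\{e,e'\}$ such that the endpoint of $e'$ on the side of $x$ has the same type as $x$.*

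(b) *If $\Gamma$ has two legs, then $\|\Gamma\|_{\rm op}=O(1)$ and $\Gamma-(N^{-1}\operatorname{Tr}\Gamma)I$ is negligible.*

**Proof.** Let $\xi$ and $\xi'$ be a left and a right probe of type $k$, or sign probes in the entrywise case. Then
$$
Q_k(a,b,c,d)=\mathbb E[(a^\top\xi b)(d^\top\xi c)]=\mathbb E[(a^\top\xi' d)(b^\top\xi' c)].
$$
Thus a vertex can be split in two different ways into two occurrences of a probe.

In a closed connected diagram, one of these splittings preserves connectivity (cf. [23]). Indeed, deleting the vertex leaves four loose ends, and each component contains a positive even number of them. If there are two components, they pair the ends, and we choose a splitting different from that pairing.

Splitting all vertices in turn produces a single circuit through all edges. Hence $\Gamma=\mathbb E\operatorname{Tr}w$ for a paired word $w$. The operator norms of probes have bounded moments, so $\Gamma=O(N)$. If two probes of different types cross, then $\Gamma=o(N)$ by free position.

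Otherwise, call the connected components of the crossing relation *blocks*. Each block has a single type. Let $C$ be the block of $x$, so that $y\notin C$. Follow the circuit from $x$ through $e$ until it first returns to $C$, and call the last edge $e'$. A probe with exactly one occurrence on this arc would separate the occurrences of $C$ into two nonempty sets without crossing any member of $C$. This contradicts the connectivity of $C$. Therefore $\{e,e'\}$ is the required cut.

For (b), join the legs, construct the circuit, and reopen it. This gives $\Gamma=\mathbb Ew$ and the norm bound. If two probes of different types cross, take an independent copy $w'$. Then $\|\Gamma\|_F^2=\mathbb E\operatorname{Tr}(ww'^\top)=o(N)$.

Otherwise, the blocks form a noncrossing partition, so one of them occupies consecutive positions. The expectation of that subword is scalar. In the entrywise case it is the identity, and in the spectral case it commutes with $O(m_k)\times O(n_k)$. Removing blocks successively shows that $\Gamma$ is scalar. ∎

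Part (b) has two consequences.

**(R1)** In a connected diagram with legs, replacing a connected two-legged subdiagram $\Sigma$ by $cI$, where $c=N^{-1}\operatorname{Tr}\Sigma$, makes a negligible change. The squared norm of the change is a bounded combination of terms $\operatorname{Tr}[(\Sigma-cI)\Sigma']$ with $\Sigma'$ connected and two-legged. Each such term is $o(N)$.

**(R2)** Contracting one leg of a negligible tensor with one leg of a connected diagram gives a negligible tensor. Indeed, gluing that diagram to its copy along all its other legs gives a matrix of bounded operator norm.

### C. Reduction to Trees

**Lemma 4 (Tree reduction).** *Every connected diagram with legs equals $c_NT$ plus a negligible tensor, where $T$ is a tree and $c_N$ is bounded. If all vertices of the diagram have type $k$, then so do those of $T$, and $c_N$ converges.*

**Proof.** *One type.* A connected entrywise diagram is the diagonal tensor, which is a tree.

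Consider a spectral diagram with $2j$ legs in an $m\times n$ view. Its row indices pair the legs, and so do its column indices. It therefore equals $c$ times a product of $b$ traces of alternating words $A_1A_2^\top A_3\cdots$, where $c$ is a product of integer powers of $m$ and $n$. Joining the legs that share a row index gives a closed connected diagram of value $c\,m^jn^b$, which is $O(n^2)$ by Lemma 3. Hence
$$
\|\Gamma\|_F^2=c^2(mn)^j=O(n^{4-2b}).
$$
If $b\ge2$, the diagram is negligible. If $b=1$, it is a convergent multiple of the tree $n^{1-j}\operatorname{tr}(A_1A_2^\top\cdots A_{2j}^\top)$.

*Several types.* We use induction on the number of vertices. Choose an edge $e$ joining different types. If $e$ is a bridge, apply the induction hypothesis to both sides and use (R2).

Otherwise, apply Lemma 3(a) to the double. Either $\Gamma$ is negligible or the double has a cut $\{e,e'\}$. A cycle of $\Gamma$ through $e$ crosses the cut twice, so $e'$ is an internal edge of $\Gamma$. The second copy and all glued legs then lie on one side. The other side is a nonempty connected two-legged subdiagram of $\Gamma$. Remove it by (R1) and apply the induction hypothesis. ∎

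## Appendix B. Gaussian Equivalence

### A. Tree Spaces

Let $G_1,\dots,G_K,Z_1,\dots,Z_J$ be independent standard Gaussian vectors, called *letters*. Choose one leg of a tree $T$ as its output and assign letters to the other legs, called *leaves*. The vertex at the output is the *root*. A single letter is a tree without a root.

Let $W_T$ be the Wick ordering of this vector, that is, its projection onto the Wiener chaos whose order is the number of leaves. We use two standard facts [24, Ch. 3]:

- A product of Wick-ordered factors is a sum over partial matchings of leaves that carry equal letters and belong to different factors. Matched leaves are contracted, and the remainder is Wick-ordered.
- The Wick-ordered evaluation of a tensor $\Gamma$ on $d$ letters has mean squared norm at most $d!\,\|\Gamma\|_F^2$.

For a sequence $U$ of random vectors, put $\|U\|_{(2)}^2=\limsup_N N^{-1}\mathbb E\|U\|^2$. We identify sequences at distance zero. It suffices to prove Theorems 1 and 4 along a further subsequence of any subsequence. By Lemma 3, we may therefore assume that
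$$
\langle U,U'\rangle:=\lim_N N^{-1}\mathbb E[U^\top U']
$$
exists for all pairs of Wick-ordered trees, and hence on their closed span.

Let $\mathcal H_k$ be the closed span of $G_k$ and the $W_T$ with a root of type $k$. Let $\mathcal H_0=\operatorname{span}(Z_j)$, and let $\mathcal H_{-k}$ be the sum of the $\mathcal H_l$ with $l\ne k$, including $l=0$. A *$k$-polynomial* is a linear combination of trees that have only vertices of type $k$.

**Lemma 5 (Product formula).** *The spaces $\mathcal H_0,\dots,\mathcal H_K$ are mutually orthogonal. Let $B$ be a tree with $q$ leaves and only vertices of type $k$. If none of $T_1,\dots,T_q$ has a root of type $k$, then*
$$
B(W_{T_1},\dots,W_{T_q})=\sum_\pi\theta_\pi\prod_{\{i,j\}\in\pi}\langle W_{T_i},W_{T_j}\rangle\;W_{B_\pi[T_i:\ i\text{ unpaired}]} . \tag{6}
$$
*The sum is over partial pairings of $[q]$. The constant $\theta_\pi$ and the type-$k$ tree $B_\pi$ depend only on $B$ and $\pi$, and brackets denote grafting onto the leaves.*

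**Proof.** We call the edges created by matching leaves *Wick edges*, and start with an observation.

(∗) If a nonempty set of vertices of one tree has only two boundary edges, it contains a Wick edge. Indeed, $s$ such vertices span $2s-1$ edges, of which at most $s-1$ are tree edges.

Suppose that $T$ and $T'$ have roots of different types. Then $\mathbb E[W_T^\top W_{T'}]$ is a sum of closed diagrams in which the roots are joined by an edge $e$ and every Wick edge joins the two trees. Given a cut $\{e,e'\}$, one of the trees has no tree edge cut, so the opposite side lies within the other tree. This contradicts (∗). Each diagram is therefore $o(N)$ by Lemma 3(a). Letters are orthogonal to one another and to higher chaoses, which proves the first claim.

For (6), assume $q\ge3$ and consider the double of one term in the Wick expansion. The two copies of $B$ form a connected *center* of type $k$, to which $2q$ trees are attached. Regard the glued leaves as Wick edges too. Every Wick edge then joins two different attached trees.

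Suppose that the term is not negligible and that an attached tree $T_i$ has a root $x$. Apply Lemma 3(a) to the edge $e$ from $x$ to the center. The edge $e'$ has an endpoint of type different from $k$, so the whole center lies on the side opposite to $x$.

If $e'$ were a Wick edge or a tree edge of $T_i$, the side of $x$ would lie within $T_i$, contradicting (∗). Hence $e'$ is a tree edge of another attached tree $T_j$, possibly the edge above its root. No Wick edge is cut, so all leaves of $T_i$ are matched into $T_j$. The same argument for $T_j$ shows that the two trees are matched completely with each other. The remaining trees are single letters and are matched among themselves.

Thus, in every non-negligible term, each tree is either unmatched or completely matched with one other tree. This defines $\pi$. Summing the matchings for $\{i,j\}\in\pi$ inserts $\mathbb E[W_{T_i}W_{T_j}^\top]$, which (R1) replaces by $\langle W_{T_i},W_{T_j}\rangle I$. Finally, Lemma 4 and (R2) replace $B$, with its leaves joined according to $\pi$, by $\theta_\pi B_\pi$. ∎

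### B. Equivalence for One Module

Fix $k$. Let $\|U\|_{(q)}^q$ be the upper limit of the expected $q$th absolute empirical moment of the entries, or normalized singular values, of $\Pi_kU$. We say that $U$ has *bounded moments* if this is finite for all $q$.

**Lemma 6 (Gaussian equivalence).** *Let $U_1,\dots,U_s\in\mathcal H_{-k}$. Let $\tilde U_i$ be centered jointly Gaussian vectors, independent of $X_k$, with $\mathbb E[\tilde U_i\tilde U_j^\top]=\langle U_i,U_j\rangle I$. Assume one of the following:*

(a) *$F$ is a $k$-polynomial, and $X_k$ and the $U_i$ have bounded moments.*

(b) *$s=1$, $U_1\ne0$, and $F(x,u)$ is a linear combination of $x$, $u$, and $\phi(x+u)$, where $\phi$ is odd, continuous, and of at most linear growth.*

*Then, under the coupling constructed below, $X_k\in\mathcal H_k$ and*
$$
F(X_k,U)\in\mathcal H_k+\operatorname{span}(U_i),\qquad \|F(X_k,U)\|_{(2)}=\|F(X_k,\tilde U)\|_{(2)}. \tag{7}
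$$

**Proof.** *Coupling.* An entrywise component is an odd quantile transform of $G_k$. For a spectral component, draw its ordered singular values independently of the letters and give it the singular vectors of $\Pi_kG_k$.

Odd polynomials are dense among odd functions in $L^q$ of the Gaussian law. They are also dense in $L^q$ of the atomless Marchenko–Pastur singular-value law. Convergence of the quantile functions therefore gives odd polynomials $P_\varepsilon$ with $P_\varepsilon(G_k)\to X_k$ in $\|\cdot\|_{(2)}$. If $X_k$ has bounded moments, the convergence can be arranged in any prescribed $\|\cdot\|_{(q)}$. By (6), $X_k\in\mathcal H_k$.

*Finite combinations.* Suppose that the $U_i$ are finite combinations of generators of $\mathcal H_{-k}$, and consider $k$-polynomials in $(G_k,U)$. Extend (6) multilinearly. Terms with one unpaired argument are multiples of that argument, and all other terms have a root of type $k$. This proves the inclusion in (7).

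By moving the output leg, the inner product of two such polynomials becomes a sum of inner products between a $k$-polynomial and one argument. By orthogonality, only the terms of (6) with one unpaired argument contribute. The result depends only on the Gram matrix of $(G_k,U)$. Since $G_k\perp U_i$, this is also the Gram matrix of $(G_k,\tilde U)$, to which (6) applies with additional letters. The norms therefore agree. In particular, $\|U_i\|_{(q)}\le C_q\|U_i\|_{(2)}$.

*Case (a).* By interpolation, a null vector with bounded moments is null in every $\|\cdot\|_{(q)}$. We may thus take the $U_i$ orthonormal. Choose finite combinations $U_i^\varepsilon\to U_i$ in $\|\cdot\|_{(2)}$. The preceding moment bound and interpolation give convergence in every $\|\cdot\|_{(q)}$. Hölder's inequality yields
$$
F(P_\varepsilon(G_k),U^\varepsilon)\to F(X_k,U)
$$
in $\|\cdot\|_{(2)}$, and likewise in the Gaussian model. The coefficients of the $U_i^\varepsilon$ in (7) stay bounded, because these vectors are nearly orthonormal and orthogonal to $\mathcal H_k$. Hence (7) passes to the limit.

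*Case (b).* An odd Lipschitz $\phi$ acts as a Lipschitz map in the Euclidean norm; in a spectral view this follows from the symmetric dilation. For such $\phi$, we may again replace $(X_k,U_1)$ by $(P_\varepsilon(G_k),U_1^\varepsilon)$.

In a spectral view, the mean singular-value law of their sum converges in moments to the compactly supported law of the Gaussian model. We approximate $\phi$ by odd polynomials in $L^2$ of this law. In an entrywise view, the mean empirical law of $(G_k,U_1^\varepsilon)$ converges in moments to a bivariate Gaussian. We approximate $\phi(P_\varepsilon(g)+u)$ by odd polynomials in $(g,u)$. This proves (7) for Lipschitz $\phi$.

The same approximation shows that the mean empirical laws of $X_k+U_1$ and $X_k+\tilde U_1$ have a common limit $\mu$ in the 2-Wasserstein distance. Approximating a general $\phi$ in $L^2(\mu)$ by odd Lipschitz functions completes the proof. ∎

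### C. Proof of Theorem 1

We show inductively that $E_k^t:=X_k-X_k^t$ belongs to $\mathcal H_k$ and has squared norm $v_k^t$. This holds at $t=0$. By (2) and orthogonality,
$$
U:=R_k^t-X_k=\sum_{l\ne k}(h_l^\top w_k^t)E_l^t+\sigma\sum_jw_{kj}^tZ_j
$$
belongs to $\mathcal H_{-k}$ and has squared norm $\tau:=\tau_k^t$. Put $a=a_k(\tau)$.

By Lemma 6(b) and polarization, $X_k$, $U$, and $\hat X_k^t$ have the same inner products as in the Gaussian channel. There the denoiser is asymptotically Bayes-optimal. Hence $\|X_k-\hat X_k^t\|_{(2)}^2=a\tau$, and this residual is orthogonal to $\hat X_k^t$ and $R_k^t$. It follows that $\langle\hat X_k^t,U\rangle=a\tau$, so (7) gives $\hat X_k^t-aU\in\mathcal H_k$. Therefore
$$
E_k^{t+1}=\frac{X_k-\hat X_k^t+aU}{1-a}\in\mathcal H_k,\qquad \|E_k^{t+1}\|_{(2)}^2=\frac{a\tau-a^2\tau}{(1-a)^2}=\Phi_k(\tau).
$$
The statement about the Gram matrix follows from Lemma 5. ∎

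## Appendix C. Bayes Risk and Recovery

Throughout, $\sigma>0$ unless stated otherwise. Put $V=\operatorname{diag}(v)$ and $C=(V^{-1}+\Lambda)^{-1}$. Solving (2) and using the Woodbury identity gives
$$
\frac1{\tau_k(v)}=h_k^\top\Big(\sigma^2I+\sum_{l\ne k}v_lh_lh_l^\top\Big)^{-1}h_k,\qquad \frac1{C_{kk}}=\frac1{v_k}+\frac1{\tau_k(v)}. \tag{8}
$$
Thus SE depends only on $\Lambda$, and $\tau_k(v)$ is nonincreasing in $\Lambda$ for the positive semidefinite order. At a fixed point, $C_{kk}=\mathrm{mmse}_k(\tau_k)$.

### A. Proof of Theorem 2

*Uniqueness.* Since $\tau_k\ge1/\Lambda_{kk}$, the limit $v^\star$ is a positive fixed point. We use the scaling argument of [25]. Suppose that $v,v'$ are fixed points with $c=\max_kv_k/v_k'>1$. By (2), $\tau_k(v)\le c\tau_k(v')$. By Lemma 2, $\Phi_k(\tau)/\tau$ is strictly decreasing. Hence
$$
v_k\le\Phi_k\big(c\tau_k(v')\big)<cv_k'\qquad\text{for all }k,
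$$
which is a contradiction. By uniqueness and compactness, the fixed point is continuous on the set of $\Lambda\succeq0$ with positive diagonal.

*Derivative of the potential.* Let $i(\Lambda)=\mathcal I(\lambda^\star,v^\star,\Lambda)$, and let $C^\star(\Lambda)$ be $C$ at the fixed point. Direct differentiation gives $2\nabla_\Lambda\mathcal I=C$ and
$$
2\partial_{\lambda_k}\mathcal I=\mathrm{mmse}_k(1/\lambda_k)-\frac{v_k}{1+\lambda_kv_k},\qquad
2\partial_{v_k}\mathcal I=\frac1{v_k}-\frac{C_{kk}}{v_k^2}-\frac{\lambda_k}{1+\lambda_kv_k}.
$$
Both expressions vanish at the fixed point by (8). Along a segment $\Lambda+s\Delta$ with $\Delta\succeq0$, the coordinates of $\lambda^\star$ and $v^\star$ are continuous and monotone. The chain rule for continuous paths of bounded variation yields
$$
i(\Lambda+\Delta)-i(\Lambda)=\frac12\int_0^1\operatorname{tr}\big[\Delta C^\star(\Lambda+s\Delta)\big]ds. \tag{9}
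$$

*Comparison with the posterior.* Let $i_N(\Lambda)=I(X;Y)/N$, and let $M_N(\Lambda)$ be the normalized expected Gram matrix of the residuals $X_k-\mathbb E[X_k\mid Y]$. Both depend only on $\Lambda$, and every $\Lambda$ above is realized by $H=\Lambda^{1/2}$, $\sigma=1$. The I-MMSE identity [26] states that (9) holds with $(i_N,M_N)$ in place of $(i,C^\star)$.

Let $V_t=\operatorname{diag}(v^t)$. By Theorem 1, the estimator
$$
X^t+V_tH^\top(HV_tH^\top+\sigma^2I)^{-1}(Y-HX^t)
$$
has limiting error Gram matrix $(V_t^{-1}+\Lambda)^{-1}$. Letting $t\to\infty$ gives
$$
\limsup_N\operatorname{tr}[\Delta M_N(\Lambda)]\le\operatorname{tr}[\Delta C^\star(\Lambda)]\qquad\text{for all }\Delta\succeq0. \tag{10}
$$
Since $M_N$ is bounded, integration gives
$$
\limsup_N\big[i_N(\Lambda+\Delta)-i_N(\Lambda)\big]\le i(\Lambda+\Delta)-i(\Lambda). \tag{11}
$$

*The two endpoints.* Apply (11) between $\varepsilon\Lambda$ and $\Lambda$. Both $i_N(\varepsilon\Lambda)$ and $i(\varepsilon\Lambda)$ are $O(\varepsilon)$, so $\limsup i_N(\Lambda)\le i(\Lambda)$.

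Next apply (11) between $\Lambda$ and some $cI\succeq\Lambda$. At $cI$ the components are observed separately and $\lambda_k^\star=c$. Lemma 2 and the I-MMSE identity give
$$
i_N(cI)\to\frac12\sum_k\int_0^c\mathrm{mmse}_k(1/s)\,ds=i(cI).
$$
Hence $\liminf i_N(\Lambda)\ge i(\Lambda)$, which proves the formula for the mutual information.

*The Bayes risk.* Let $\Delta_k$ be the $k$th diagonal matrix unit. Additional observations cannot increase the risk, so
$$
\tfrac s2\,M_N(\Lambda)_{kk}\ge i_N(\Lambda+s\Delta_k)-i_N(\Lambda).
$$
Let $N\to\infty$, use (9), and let $s\downarrow0$. This gives $\liminf M_N(\Lambda)_{kk}\ge C^\star_{kk}$. The reverse bound is (10). ∎

### B. Proof of Theorem 3

At the fixed point, put $P_A=\sum_{k\in A}v_k^\star h_kh_k^\top$ and $\Sigma=\sigma^2I+P_{[K]}$. Equations (3) and (8) give
$$
a_k(\tau_k^\star)=\frac{v_k^\star}{v_k^\star+\tau_k^\star}=v_k^\star h_k^\top\Sigma^{-1}h_k .
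$$
Since $P_A\preceq\Sigma$,
$$
\sum_{k\in A}a_k(\tau_k^\star)=\operatorname{tr}(\Sigma^{-1}P_A)\le\operatorname{rank}H_A. \tag{12}
$$

*No recovery.* If (5) fails for $A$, then (12) and $a_k(0+)=d_k$ bound $\max_{k\in A}\tau_k^\star$ away from zero, uniformly in $\sigma$. Theorem 2 gives the claim.

*Recovery.* As $\sigma\downarrow0$, the vectors $v^\star$ and $\tau^\star$ decrease to limits $\bar v$ and $\bar\tau$. Suppose that $A=\{k:\bar v_k>0\}$ is nonempty. Since $\Phi_k(\tau)\le\tau d_k/(1-d_k)$, we have $\bar\tau_k>0$ on $A$.

Moreover, $\Sigma-P_A\to0$, while the nonzero eigenvalues of $P_A$ stay bounded away from zero. The trace in (12) therefore tends to $\operatorname{rank}H_A$. Strict monotonicity of the $a_k$ gives
$$
\operatorname{rank}H_A=\sum_{k\in A}a_k(\bar\tau_k)<\sum_{k\in A}d_k,
$$
contrary to (5). Hence $\bar v=0$, and $\bar\tau=0$ by (2). The SE sequence at $\sigma=0$ is bounded by the sequence at every $\sigma>0$, so it also tends to zero. ∎

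## Appendix D. Proof of Theorem 4

Let $\mathcal P$ be the span of the trees evaluated with $Y$ at every leaf, without Wick ordering. We first prove the bound for $\mathcal P$ and then reduce arbitrary polynomials to it.

### A. Cumulants

The odd cumulants of every component vanish. The even cumulant tensors of the entrywise component are multiples of diagonal tensors. For a Gaussian product, with $\Theta=\Pi_k\theta$ near zero,
$$
\log\mathbb Ee^{\theta^\top X_k}=-\frac r2\log\det\Big(I-\frac{p_k}r\Theta\Theta^\top\Big)=\sum_{j\ge1}\frac{p_k^j}{2j}\,r^{1-j}\operatorname{tr}\big[(\Theta\Theta^\top)^j\big].
$$
Since $r\asymp n_k$, every cumulant tensor is a bounded combination of trees. By the moment–cumulant formula, the normalized even moments of a tree in $X_1,\dots,X_K$ are bounded combinations of closed connected diagrams, divided by $N$. By Lemma 3, all such trees have bounded moments in every view. Lemma 6(a) therefore applies below.

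### B. Tree Estimators

Set $\mathcal U_k^0=\{0\}$. Let $\mathcal A_k^t$ consist of the $k$-polynomials in $Y$ and in elements of $\mathcal U_l^t$, $l\ne k$. Define
$$
\mathcal U_k^{t+1}=\mathcal A_k^t\cap\mathcal H_k,\qquad \mathcal O^t=\mathbb RY+\sum_l\mathcal U_l^t .
$$
These are subspaces of $\mathcal P$ that increase with $t$, and $\mathcal O^t\subseteq\mathcal A_k^t$ for every $k$.

Write $Y=X_k+Y_{-k}$, where $Y_{-k}\in\mathcal H_{-k}$. By Lemma 6, subtracting a suitable linear combination of its arguments from any $F(Y,U)\in\mathcal A_k^t$ leaves an element of $\mathcal H_k$. Thus $\mathcal A_k^t\subseteq\mathcal O^{t+1}$. In particular, every triple product of elements of $\mathcal O^t$ lies in $\mathcal O^{t+1}$, so $\mathcal P=\bigcup_t\mathcal A_k^t$.

We claim that, for all $k$ and $t$,
$$
\operatorname{dist}^2(X_k,\mathcal U_k^t)\ge v_k^t,\qquad \operatorname{dist}^2(X_k,\mathcal A_k^t)\ge\mathrm{mmse}_k(\tau_k^t). \tag{13}
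$$
The first inequality holds at $t=0$. Assume it at time $t$, and take $F(Y,U_1,\dots,U_s)\in\mathcal A_k^t$. Orthogonality of the $\mathcal H_l$ gives
$$
\tau:=\operatorname{dist}^2\big(Y_{-k},\operatorname{span}(U_i)\big)\ge\sum_{l\ne k}v_l^t=\tau_k^t .
$$
In the Gaussian model of Lemma 6, a sufficient statistic for $X_k$ is $X_k+\sqrt\tau Z$. Every $k$-polynomial in $(Y,U)$ therefore has error at least $\mathrm{mmse}_k(\tau)\ge\mathrm{mmse}_k(\tau_k^t)$. This proves the second inequality.

Suppose in addition that $F\in\mathcal H_k$, and let $v$ be its error. Some linear combination $R$ of $(Y,U)$ has $R-X_k\in\mathcal H_{-k}$ with squared norm $\tau$. The errors of $F$ and $R$ are orthogonal, so their best convex combination has error $v\tau/(v+\tau)$. This is at least $\mathrm{mmse}_k(\tau)$. Hence $v\ge\Phi_k(\tau)\ge v_k^{t+1}$, which completes the induction. We conclude that
$$
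\operatorname{dist}^2(X_k,\mathcal P)\ge\mathrm{mmse}_k(\tau_k^\star). \tag{14}
$$

### C. Arbitrary Polynomials

Define the Appell tensors $A_d$ by the formal expansion
$$
\frac{e^{\theta^\top y}}{\mathbb Ee^{\theta^\top Y}}=\sum_{d\ge0}\frac{\theta^{\otimes d}\cdot A_d(y)}{d!},
$$
where a dot denotes contraction. Every polynomial map of degree at most $D$ can be written as $f=\sum_{d\le D}f_d\cdot A_d$. The tensor $f_d$ has one output leg and $d$ symmetric input legs. For a random vector $U$, the tensor $\kappa_d(U):=\mathbb E[U\otimes A_d(Y)]$ is the joint cumulant of $U$ with $d$ copies of $Y$, and
$$
\mathbb E[U^\top f(Y)]=\sum_{d\le D}\kappa_d(U)\cdot f_d . \tag{15}
$$

*Coefficient bound.* There is $c_D>0$, independent of $N$, such that
$$
\mathbb E\|f(Y)\|^2\ge c_D\sum_{d\le D}\|f_d\|_F^2 . \tag{16}
$$
To see this, condition on the entrywise component $S$ and use Jensen's inequality. Conditioning replaces the Appell tensors of $Y$ by those of $S$. In the view of $S$, their entries are products $\prod_i\alpha_{j_i}(S_i)$ of univariate Appell polynomials.

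Each $\alpha_j$ with $j\ge1$ has mean zero, so products involving different sets of coordinates are orthogonal. For one set of at most $D$ coordinates, the Gram matrix is a principal submatrix of a tensor power of $(\mathbb E[\alpha_i\alpha_j])_{1\le i,j\le D}$. This fixed matrix is positive definite because the prior has infinite support. This proves (16).

*Vanishing cumulants.* Let $g(Y)$ be the projection of $X_k$, in the limiting inner product, onto the finite-dimensional span of trees in $Y$ with at most $D$ leaves. Put $E=X_k-g(Y)$.

Expand $\kappa_d(E)$ by the formula for cumulants of products. In each term, every block contains a leaf of the tree coming from $E$. Thus $\kappa_d(E)$ is a bounded combination of connected diagrams, and it vanishes for even $d$. By Lemmas 3 and 4, it has norm $O(\sqrt N)$ and equals a bounded combination of trees up to a negligible tensor.

We show by induction on $d\le D$ that $\kappa_d(E)$ is negligible. Let $T$ be a tree with $d$ leaves. The top Appell coefficient of $T(Y)$ is the symmetrization of $T$, and its lower coefficients have norm $O(\sqrt N)$ by (16). The definition of $g$, equation (15), and the induction hypothesis give
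$$
o(N)=\mathbb E[E^\top T(Y)]=\kappa_d(E)\cdot T+o(N).
$$
Pairing $\kappa_d(E)$ with its own expansion into trees yields $\|\kappa_d(E)\|_F^2=o(N)$, as required.

*Conclusion.* Let $\delta_N^2=N^{-1}\mathbb E\|g(Y)-f_N(Y)\|^2$. Applying (15) and (16) to $g-f_N$ gives
$$
N^{-1}\big|\mathbb E[E^\top(g-f_N)(Y)]\big|\le\varepsilon_N\delta_N,
$$
where $\varepsilon_N\to0$ does not depend on $f_N$. Therefore
$$
N^{-1}\mathbb E\|X_k-f_N(Y)\|^2\ge N^{-1}\mathbb E\|E\|^2-2\varepsilon_N\delta_N+\delta_N^2\ge N^{-1}\mathbb E\|E\|^2-\varepsilon_N^2 .
$$
The theorem follows from (14). ∎

## References

[1] Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, "Extensive-rank matrix denoising under i.i.d. non-Gaussian noise," arXiv:2611.29179, 2026.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[3] R. Tomioka and T. Suzuki, "Convex tensor decomposition via structured Schatten norm regularization," *NeurIPS*, 2013.

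[4] C. Li, M. E. Khan, Z. Sun, G. Niu, B. Han, S. Xie, and Q. Zhao, "Beyond unfolding: Exact recovery of latent convex tensor decomposition under reshuffling," *AAAI*, 2020.

[5] E. Naslund, "The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$," *J. Combin. Theory Ser. A*, 2020.

[6] M. B. McCoy and J. A. Tropp, "The achievable performance of convex demixing," arXiv:1309.7478, 2013.

[7] T. Strohmer and K. Wei, "Painless breakups: Efficient demixing of low rank matrices," arXiv:1703.09848, 2017.

[8] E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborová, "Optimal denoising of rotationally invariant rectangular matrices," *MSML*, 2022.

[9] F. Pourkamali and N. Macris, "Rectangular rotational invariant estimator for high-rank matrix estimation," *Inf. Inference*, 2025.

[10] A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," *NeurIPS*, 2024.

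[11] Y. Xu, A. Maillard, L. Zdeborová, and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," arXiv:2503.14121, 2025.

[12] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[13] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter, "Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis," *NeurIPS*, 2018.

[14] Y. Yun and R. Dudeja, "Denoising rotationally invariant matrices beyond Gaussian noise," arXiv:2612.43216.

[15] V. Bonzom, T. Delepouve, and V. Rivasseau, "Enhancing non-melonic triangulations: A tensor model mixing melonic and planar maps," arXiv:1502.01365, 2015.

[16] S. Dartois, C. Male, and I. Nechita, "The $\mathfrak S_k$-circular limit of random tensor flattenings," arXiv:2307.11439, 2023.

[17] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," *ICALP*, 2025.

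[18] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," *ISIT*, 2014.

[19] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," *Probab. Theory Related Fields*, 2025.

[20] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[21] G. Semerjian, "Matrix denoising: Bayes-optimal estimators via low-degree polynomials," arXiv:2402.16719, 2024.

[22] Z. Li, "Almost sharp equivalence between approximate message passing and low-degree polynomials," arXiv:2609.06988, 2026; D. Fu, C. Jones, Y. Sohn, and A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830, 2026.

[23] A. Kotzig, "Moves without forbidden transitions in a graph," *Mat. Časopis*, 1968.

[24] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

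[25] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

[26] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2006.
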